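# Homogeneous pursuit with many groups in the β model: nearly matching bounds on running time

Claude

*Autonomous unpublished manuscript*

## Abstract

Homogeneous pursuit fits a β-model in which all but $s$ of the $n$ nodes share one baseline parameter. Shang, Chen and Wen (2026) give a fast iteration for this problem and suggest extending the model to several baselines. We determine how far fast computation survives that extension. With $K$ baselines, the constrained log-likelihood can be maximized to additive error $O(1/n)$ in time $n^{O(\log n)}$, on every graph and for all $K$ and $s$. Under the exponential time hypothesis (ETH), when $K$ and $s$ are part of the input, no algorithm with worst-case running time $n^{o(\log n/\log\log n)}$ attains even error $n^{2-\gamma}$, for any fixed $\gamma>0$. This holds with bounded parameters and $K\le\log^3 n$. For error $n^{0.9}$, it holds with $s\le\sqrt n$ as well. Under randomized ETH, a statistical–computational gap follows for misspecified grouped models. Over β-models with bounded parameters, excess Kullback–Leibler risk $O(n^{3/2})$ is attainable in quasi-polynomial time, but no polynomial-time estimator with values in the grouped model guarantees $n^{2-\gamma}$.

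## 1 Introduction

The nodes of an observed network usually differ in how readily they form links. The β-model (Chatterjee, Diaconis and Sly, 2011) describes these differences with one parameter per node. Edges are independent, with

$$P(A_{ij}=1)=\frac{e^{\beta_i+\beta_j}}{1+e^{\beta_i+\beta_j}}.$$

Equal parameters give the Erdős–Rényi model.

Several models lie between these two. The sparse β-model of Chen, Kato and Leng (2021) lets $s$ nodes exceed a common baseline. Homogeneous pursuit (Shang, Chen and Wen, 2026) lets them deviate in either direction. Shang, Chen and Wen fit their model by a majorization–minimization iteration and report a low computational cost. They close by proposing several homogeneous groups in place of one, a structure familiar from regression (Ke, Fan and Wu, 2015).

Earlier work gives two reasons to expect this extension to remain easy.

1. The groups can be read from the order of the degrees. The monotonicity lemma of Chen, Kato and Leng (2021) uses this to solve the one-sided problem with one baseline. With $K$ baselines, the groups are still intervals of the sorted degree sequence.
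2. Clustering into intervals is usually tractable. Dynamic programming solves one-dimensional $K$-means and its Bregman versions in time polynomial in both $n$ and $K$ (Nielsen and Nock, 2014; Grønlund et al., 2017).

Those dynamic programs need a cost that is additive over groups, whereas the β-model likelihood couples every pair of groups. To our knowledge, the only guarantee available from earlier methods is enumeration in time $n^{O(K)}$, and no lower bound was known. We make the following contributions.

1. **A lower bound.** Under ETH, the grouped likelihood cannot be optimized in worst-case time $n^{o(\log n/\log\log n)}$, even to additive error $n^{2-\gamma}$. Time $g(K)n^{o(K^{1/3})}$ is impossible too, whatever the function $g$.
2. **A nearly matching algorithm.** Time $n^{O(\log n)}$ suffices for error $O(1/n)$, with no assumption on the graph, the size of the parameters, $K$ or $s$.
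3. **A statistical consequence.** Under randomized ETH, polynomial-time estimators in the grouped model have worst-case excess risk $n^{2-o(1)}$ over bounded β-models, while our algorithm has $O(n^{3/2})$.

Under ETH, the complexity is therefore $\exp\{(\log n)^{2+o(1)}\}$. Such behavior is known for other problems, for example finding the best approximate Nash equilibrium (Braverman, Ko and Weinstein, 2015).

Our proofs borrow four ideas. We pack a formula into a sum problem as in Pătraşcu and Williams (2010). Gadgets that cancel unwanted moments were used for Reed–Solomon decoding by Gandikota, Ghazi and Grigorescu (2018). We obtain positive quadrature weights by duality, as in Mhaskar, Narcowich and Ward (2001). Dynamic programming over moments appears in Daskalakis and Papadimitriou (2015). The main new ingredient is a degree sequence with many nearly tied groupings whose fitted moments can be prescribed.

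Section 2 defines the problem and the algorithms, Section 3 states the results, and Section 4 discusses their scope. Proofs are in the appendices.

## 2 Model and Methodology

### 2.1 Model setting

For a simple undirected graph with degrees $d_1,\dots,d_n$, the negative log-likelihood is

$$\ell_n(\beta)=-\sum_i d_i\beta_i+\sum_{i<j}\log(1+e^{\beta_i+\beta_j}).$$

Let $\Theta(K,s)$ consist of the vectors in $\mathbb R^n$ that take at most $K\ge1$ distinct values outside a set of at most $s$ coordinates. We call these values *baselines*, and the nodes in that set *exceptional*. The problem is

$$\mathrm{OPT}=\inf_{\beta\in\Theta(K,s)}\ell_n(\beta).\tag{1}$$

Homogeneous pursuit is the case $K=1$. An *$\epsilon$-solution* is a vector $\beta\in\Theta(K,s)$ with $\ell_n(\beta)\le\mathrm{OPT}+\epsilon$. Since $\ell_n\ge0$, the zero vector is always an $n^2$-solution.

**Lemma 1.** *For $n\ge5$, problem (1) has an $O(1/n)$-solution that is ordered like the degrees and has coordinates in the grid $n^{-3}\mathbb Z\cap[-n^2,n^2]$.*

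### 2.2 Algorithm with a fixed number of groups

By Lemma 1, it suffices to enumerate $K$ intervals of the sorted degree sequence and solve a convex problem over a box for each choice. This takes time $n^{O(K)}$. For $K=1$, only the $s+1$ windows of $n-s$ consecutive nodes need to be examined. This is the two-sided form of the observation of Chen, Kato and Leng (2021).

**Remark 2.1.** In the Poisson version of the model with self-loops, the second sum in $\ell_n$ becomes $\frac12(\sum_i e^{\beta_i})^2$. The optimal cost of a partition is then a constant minus $\sum_i\bar d_i\log\bar d_i$, where $\bar d_i$ is the mean degree in the group of $i$. This is additive over groups, so that version is solvable in polynomial time for all $K$ and $s$.

### 2.3 Algorithm with an arbitrary number of groups

We assign the parameters in decreasing order of absolute value. Step $j$ chooses a sign $\sigma_j$ and a magnitude $a_j$, with $a_1\ge\dots\ge a_n\ge0$. The value $\sigma_ja_j$ goes to the unassigned node $i_j$ of highest degree if $\sigma_j=+$, and of lowest degree otherwise.

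Let $\sum_{l=0}^r\mu_lt^l$ be the Taylor polynomial of $\log(1+t)$ about $t=1/2$, of degree $r=\lceil3\log n\rceil$. We summarize the earlier steps by

$$S^\sigma_{j,l}=\sum_{i<j:\ \sigma_i=\sigma}e^{-l(a_i-a_j)}\in[0,n],\qquad 0\le l\le r.$$

These sums satisfy

$$S^\sigma_{j+1,l}=e^{-l(a_j-a_{j+1})}\big(S^\sigma_{j,l}+1\{\sigma_j=\sigma\}\big).\tag{2}$$

Step $j$ is charged

$$\sigma_ja_j\big(S^+_{j,0}+(n-j)1\{\sigma_j=+\}-d_{i_j}\big)+\sum_{l=0}^r\mu_l\big(S^{\sigma_j}_{j,l}+e^{-2la_j}S^{-\sigma_j}_{j,l}\big).\tag{3}$$

**Algorithm 1: dynamic programming over moments.**

*Input:* the degrees, $K$ and $s$.

1. A state records $(j,\sigma_j,a_j)$ and the sums $S^\pm_{j,l}$, rounded to multiples of $n^{-5}$. It also records the number of exceptional nodes used, the number of baselines used, and the latest baseline of each sign.
2. A transition chooses the next sign and a grid magnitude no larger than the last one. It applies (2), rounds, and pays (3).
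3. The new node is declared exceptional, opens a baseline, or joins the latest baseline of its sign if the values agree. Transitions that exceed either budget are discarded.
4. Return the vector given by a cheapest path of $n$ steps from the empty state.

## 3 Theoretical properties

The lower bounds rest on a standard assumption (Impagliazzo and Paturi, 2001). We state it in terms of clauses, which is equivalent by the sparsification lemma of Impagliazzo, Paturi and Zane (2001).

**Condition 3.1 (ETH).** For some $c>0$, no deterministic algorithm decides satisfiability of 3-CNF formulas with $m$ clauses in time $O(2^{cm})$.

*Randomized ETH* is the same statement for bounded-error randomized algorithms.

### 3.1 Main results

Call a graph *balanced* if all its degrees lie in $[0.45(n-1),\,0.55(n-1)]$. On such graphs the estimator exists and is bounded.

**Lemma 2.** *For a balanced graph with $n\ge100$ and any $K$ and $s$, problem (1) has a minimizer in $[-4,4]^n$. In particular, the unconstrained maximum likelihood estimate lies in this box.*

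**Theorem 3.1.** *Assume ETH and fix $\gamma\in(0,1)$. No algorithm finds an $n^{2-\gamma}$-solution of (1), for all balanced graphs, all $K\le\log^3n$ and all $s$, within either of the following running times:*

*(i) $n^{o(\log n/\log\log n)}$;*

*(ii) $g(K)\,n^{o(K^{1/3})}$, for any function $g$.*

*If the inputs are further restricted to $s\le\sqrt n$, both conclusions hold for $n^{0.9}$-solutions.*

Shang, Chen and Wen (2026) assume bounded parameters and $O(\sqrt n)$ exceptional nodes. The last assertion shows that these two restrictions do not make the grouped problem tractable.

The proof starts from the identity

$$\log\cosh(u+v)=\log\cosh u+\log\cosh v+\sum_{l\ge1}\frac{(-1)^{l+1}}l(\tanh u\tanh v)^l.\tag{4}$$

It splits $\ell_n$ into an additive clustering cost and a signed sum of squared moments of $\tanh(\beta_i/2)$. Odd moments have positive sign and can enforce linear equations. Even moments have negative sign and must be held fixed.

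We build chains of adjacent groups whose boundaries are forced to move together. Moving the interior boundaries changes the moments in a way that positive weights alone cannot cancel. Exchanging exceptional nodes between the two ends of a chain changes them in the opposite direction. Balancing the two effects lets us prescribe odd moments while leaving the even ones essentially unchanged.

The next theorem shows that the exponent in (i) is optimal up to the factor $\log\log n$.

**Theorem 3.2.** *For every graph and all $K$ and $s$, Algorithm 1 returns an $O(1/n)$-solution of (1) in time $n^{O(\log n)}$. With magnitudes restricted to $[0,4]$, it gives the same guarantee over $\Theta(K,s)\cap[-4,4]^n$.*

In particular, finding a 1-solution is not NP-hard unless every problem in NP has a quasi-polynomial algorithm.

### 3.2 Excess risk of efficient estimators

Now let the graph be sampled from a β-model with parameter $\beta^*\in[-4,4]^n$, which need not belong to $\Theta(K,s)$. Define the excess risk

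$$\mathcal E(\hat\beta)=\mathrm{KL}(P_{\beta^*}\|P_{\hat\beta})-\min_{\beta\in\Theta(K,s)\cap[-4,4]^n}\mathrm{KL}(P_{\beta^*}\|P_\beta).$$

Chen, Kato and Leng (2021) bound a risk of this kind for one baseline.

**Corollary 3.3.** *The restricted version of Algorithm 1 satisfies $\mathbb E\,\mathcal E=O(n^{3/2})$, uniformly in $\beta^*\in[-4,4]^n$, $K$ and $s$. Under randomized ETH, for each fixed $\gamma\in(0,1)$, no polynomial-time estimator with values in $\Theta(K,s)$ satisfies*

$$P_{\beta^*}\big(\mathcal E(\hat\beta)\le n^{2-\gamma}\big)\ge2/3$$

*for all large $n$, all $\beta^*\in[-4,4]^n$, all $K\le\log^3n$ and all $s$.*

Thus the excess risk per pair of nodes can be made $O(n^{-1/2})$, but no such polynomial-time estimator guarantees any polynomial rate.

## 4 Conclusion and Discussion

Homogeneous pursuit extends in polynomial time to any fixed number of groups. Under ETH it does not extend to a growing number, and the best exponent of $n$ lies between the orders $\log n/\log\log n$ and $\log n$. A fast extension of the iteration of Shang, Chen and Wen must therefore assume more about the data or give up near-optimality in likelihood.

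The lower bounds concern the worst case. They do not rule out fast recovery when the grouped model is true and its groups are well separated. Corollary 3.3 concerns only estimators that respect the budgets $K$ and $s$.

Three questions remain open. We do not know whether the factor $\log\log n$ is necessary. For small $K$, there is a gap between the exponents $K^{1/3}$ and $K$. Finally, our construction needs exceptional nodes, so it leaves the case $s=0$ undecided.

## Appendix A. Proofs of main results

### A.1 Proof of Theorem 3.1

Fix an integer $\nu\ge11$. Given a 3-CNF formula with $m$ clauses and an integer $k\ge2$, set

$$N=2^{\lceil5m/k\rceil},\qquad Z=Nk^k,\qquad R=4k,\qquad J=C_1R^2,$$

$$\eta=N^{-1/k}k^{-C_3},\qquad \tau=\eta^{2k+1}N^{-1}k^{-C_2k},\qquad h=\frac{\eta}{4kJ},\qquad\lambda=\frac{h^2}2,$$

$$q=Z^{C_4},\qquad\omega=q^{-2},\qquad n=q^\nu,\qquad K=kJ+1,\qquad s=kNn\omega^3.$$

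Here $C_1,\dots,C_4$ are large absolute integers, chosen in that order, with $C_3\ge10$. Thus $\eta\le10^{-3}$, $1/n\le\omega^{11/2}$, $K\le\log^3n$, and $n\omega^3$ is an even integer.

We write $\tilde O(x)$ for a quantity bounded in absolute value by $Z^Cx$, where $C$ is absolute and independent of $C_4$ and $\nu$. Each of $K$, $N$, $1/h$ and $1/\tau$ is $\tilde O(1)$. Taking $C_4$ large therefore makes $\tilde O(\sqrt\omega)$ smaller than any prescribed fixed power of $1/Z$.

#### Step 1. A vector sum problem

A clause is satisfied exactly when its three literals and two new binary slack variables can sum to 3. This gives $m$ linear equations in at most $5m$ binary variables, with residuals in $[-3,2]$.

Split the equations into $k$ groups of size at most $\lceil m/k\rceil$. Combine each group into one equation using the weights $1,4,4^2,\dots$. A combined residual vanishes only if all its residuals do, since the first nonzero one would have to be divisible by 4.

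Split the variables into $k$ blocks of $\log_2N$ variables, padding if necessary. Index the assignments of a block by

$$H=\{\tfrac12,\tfrac32,\dots,N-\tfrac12\}.$$

Let $r_a(z)\in\mathbb Z^k$ be the contribution of assignment $z$ of block $a$ to the combined residuals, with the constant terms included in block 1. Then $\|r_a(z)\|_\infty\le7N$. The formula is satisfiable exactly when $\sum_ar_a(z_a)=0$ for some $\mathbf z\in H^k$.

#### Step 2. Encoding the vectors as moments

Each block $a\in\{1,\dots,k\}$ receives a *chain*. We suppress the index $a$ when working within one chain. Define

$$\Delta(x,t)=\int_x^t\frac{v-x}{1-v^2}\,dv,\qquad\theta_j=(2aJ+j)h\quad(1\le j\le J).$$

Determine $b_0^\circ<\theta_1<b_1^\circ<\dots<\theta_J<b_J^\circ$ by

$$\Delta(b_0^\circ,\theta_1)=\Delta(b_J^\circ,\theta_J)=\lambda,\qquad\Delta(b_j^\circ,\theta_j)=\Delta(b_j^\circ,\theta_{j+1})\quad(0<j<J).\tag{A.1}$$

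Put $\theta_0=b_0^\circ$ and $\theta_{J+1}=b_J^\circ$. All these points lie in $(0,\eta)$, where $\Delta(x,t)$ is between $1$ and $1+2\eta^2$ times $(t-x)^2/2$. Hence the two end gaps lie in $[0.99h,h]$, and each interior $b_j^\circ$ is within $0.01h$ of the midpoint of $[\theta_j,\theta_{j+1}]$.

For $0\le j\le J$, define the linear functional

$$\begin{aligned}T_j(f)&=f(\theta_j)+f'(\theta_j)(b_j^\circ-\theta_j)-f(\theta_{j+1})-f'(\theta_{j+1})(b_j^\circ-\theta_{j+1})\\&=\int_{\theta_j}^{\theta_{j+1}}(t-b_j^\circ)f''(t)\,dt.\end{aligned}\tag{A.2}$$

It will measure the effect on the fitted moments of moving the $j$th group boundary.

**Lemma 3.** *If $C_1$ and $C_2$ are large enough, then for every $C_3\ge10$ each chain admits piecewise linear bijections $X_j:[0,N]\to[0,w_j]$, $0\le j\le J$, with the following properties. The $w_j$ are integers, all slopes lie in $[1,10]$, and $X_0$ and $X_J$ are the identity. For $z\in H$ and $1\le l\le R$,*

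$$\sum_{j=0}^JX_j(z)T_j(t^l)=\begin{cases}\tau\,r_{a,i}(z),&l=2i+1,\ 1\le i\le k,\\0,&\text{otherwise.}\end{cases}$$

For $\mathbf z\in H^k$, put

$$W(\mathbf z)=\frac12\sum_{l\ge2}\frac{(-1)^{l+1}}l\Big(\sum_{a,j}X_j(z_a)T_j(t^l)\Big)^2.$$

By (A.2), $|T_j(t^l)|\le l^2\eta^l$. The terms with $l>R$ therefore total at most $k^{O(1)}(N\eta^{R+1})^2$ in absolute value. Since $N\eta^{R+1}/\tau=k^{(C_2-2C_3)k}$, this is at most $0.01\tau^2/k$ for large $C_3$. The terms with $l\le R$ are given by Lemma 3, and $4k+2\le5k$. Hence

$$\min_{\mathbf z}W(\mathbf z)\ \begin{cases}\le0.01\,\tau^2/k&\text{if the formula is satisfiable,}\\\ge0.19\,\tau^2/k&\text{otherwise.}\end{cases}\tag{A.3}$$

#### Step 3. The graph

Each chain has *cores* $1,\dots,J$, with $n\omega$ nodes each. It also has *clouds* $0,\dots,J$, where cloud $j$ has $n\omega^3w_j$ nodes. Cores and clouds together make up a fraction $\tilde O(\omega)$ of the nodes. The remaining nodes form the *bulk*.

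We use the parameter $u=\beta/2$, and write $\langle\cdot\rangle$ for the average over all nodes. The reference vector $u^0$ equals $0$ on the bulk, $c_j=\operatorname{artanh}\theta_j$ on core $j$, and $\operatorname{artanh}\theta_{j+1}$ on cloud $j$. The last clouds of the $k$ chains contain $s$ nodes in total, so $2u^0\in\Theta(K,s)$.

Define

$$\psi(v)=\log\cosh v+\big\langle\log(1+\tanh v\tanh u^0)\big\rangle.$$

This differs by a constant from $\langle\log\cosh(v+u^0)\rangle$, so it is strictly convex. The function $\psi-\log\cosh$ and its first three derivatives are $\tilde O(\omega)$. Put

$$\hat u(x)=(\psi')^{-1}(x),\qquad D(x,v)=\psi(v)-xv-\min_{v'}\{\psi(v')-xv'\}.$$

Then $\partial_xD(x,v)=\hat u(x)-v$. If $\psi$ were $\log\cosh$, then $D(x,v)$ would equal $\Delta(x,\tanh v)$.

Define $b_j$ by (A.1) with $D(\cdot,c_j)$ in place of $\Delta(\cdot,\theta_j)$. These equations are perturbed by $\tilde O(\omega)$ and have derivatives of order $h$, so $b_j=b_j^\circ+\tilde O(\omega)$. Set $c_0=\hat u(b_0)$ and $c_{J+1}=\hat u(b_J)$. For $1\le j\le J$, set

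$$\alpha_j=\psi'(c_j)-b_{j-1},\qquad\alpha_j'=b_j-\psi'(c_j),\qquad\kappa_j=\psi''(c_j)=1-\theta_j^2+\tilde O(\omega).$$

Both $\alpha_j$ and $\alpha'_j$ are positive and of order $h$.

We now define a cost that forces the boundaries of a chain to move together. For $\xi\in\prod_j[0,w_j]$, let $\varphi_j=X_j\circ X_{j-1}^{-1}$ and

$$F_j=\alpha_j\xi_{j-1}+\alpha_j'\xi_j,\qquad Y_j=\int_0^{\xi_{j-1}}\varphi_j+\int_0^{\xi_j}\varphi_j^{-1}-\xi_{j-1}\xi_j,$$

$$G(\xi)=\frac{\alpha_1^2}{20\kappa_1}\cos^2(\pi\xi_0)+\sum_{j=1}^J\frac{\alpha_j\alpha_j'}{\kappa_j}Y_j.$$

The quantity $Y_j$ is the gap in Young's inequality. The slope bounds give

$$Y_j=\int_{\varphi_j(\xi_{j-1})}^{\xi_j}\big(\varphi_j^{-1}(v)-\xi_{j-1}\big)dv\ \ge\ \frac1{20}\big(X_j^{-1}(\xi_j)-X_{j-1}^{-1}(\xi_{j-1})\big)^2.$$

So $G\ge0$, and $G$ vanishes at $(X_j(z))_j$ for each $z\in H$. Conversely, let $z\in H$ be nearest to $\xi_0$. Summing the increments of $X_j^{-1}(\xi_j)$ along the chain gives

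$$\max_j|\xi_j-X_j(z)|=\tilde O\big(\sqrt{G(\xi)}\big).\tag{A.4}$$

The mixed terms $\xi_{j-1}\xi_j$ cancel in the following sum, so we can write

$$G(\xi)+\sum_{j=1}^J\frac{F_j^2}{2\kappa_j}=\sum_{j=0}^JU_j(\xi_j).\tag{A.5}$$

Each $U_j$ has derivative $\tilde O(1)$ and is convex. For $j=0$, convexity uses $2\pi^2<20$.

Let $\rho_{j,i}$ be the average of $U_j'$ over $[(i-1)/(n\omega^3),\,i/(n\omega^3)]$. It is nondecreasing in $i$. Give each node a target

$$x=\begin{cases}\psi'(0)&\text{in the bulk},\\\psi'(c_j)+\omega^2\alpha_jw_{j-1}&\text{in core }j,\\b_j+\omega^2\rho_{j,i}/(c_{j+1}-c_j)&\text{for the }i\text{th node of cloud }j.\end{cases}$$

Choose integers $d_i$ with even sum, each within 2 of $(n-1+nx_i)/2$. Since $|x_i|\le2\eta$, they lie in the balanced range. They also form a degree sequence. Indeed, the $i$th Erdős–Gallai inequality is immediate for $i\le0.45(n-1)$, and otherwise follows from $i(n-i)\le0.45n(n-1)$. The Havel–Hakimi algorithm constructs a graph with these degrees.

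Using $\log(1+e^{2v})=\log2+v+\log\cosh v$, we obtain

$$\frac{\ell_n(2u)-\binom n2\log2}{n^2}=\mathcal L(u)+O\Big(\frac{\langle|u|\rangle}n\Big),\qquad\mathcal L(u)=\frac1{2n^2}\sum_{i,i'}\log\cosh(u_i+u_{i'})-\langle xu\rangle.\tag{A.6}$$

Let $M_l=\langle\tanh^lu-\tanh^lu^0\rangle$. Identity (4) gives the exact decomposition

$$\mathcal L(u)=V_0+\langle D(x,u)\rangle+\tfrac12M_1^2+Q(u),\qquad Q(u)=\frac12\sum_{l\ge2}\frac{(-1)^{l+1}}lM_l^2,\tag{A.7}$$

where $V_0$ does not depend on $u$.

#### Step 4. Regular fits

A *fit* is a vector $u$ together with a designated exceptional set $E$. Its additive cost is

$$P(u)=\langle D(x,u)\rangle+\lambda(|E|-s)/n.$$

Call a fit *regular* if it has the following form.

- The bulk takes a common value $v_0$, and core $j$ takes a common value $c_j+\omega^2y_j$.
- Each node of cloud $j$ is sent either left, to the value of core $j$, or right, to the value of core $j+1$.
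- A node sent to a core that does not exist is exceptional and takes the value $\hat u(x_i)$. No other node is exceptional.

Let $n\omega^3\xi_j$ be the number of nodes of cloud $j$ sent left. Write $\|y\|=\max_{a,j}|y_j|$ and

$$\Gamma=\sum_a\Big\{G(\xi)+\sum_{j=1}^J\frac{\kappa_j}2\Big(y_j-\frac{F_j}{\kappa_j}\Big)^2\Big\}\ge0.$$

Note that $\|y\|=\tilde O(1+\sqrt\Gamma)$. In this step we assume $v_0=\tilde O(\omega)$ and $\|y\|=\tilde O(1/\omega)$.

*The additive cost.* Start from the regular fit with $\xi=0$, $y=0$ and $v_0=0$. Denote its cost by $P_0$, and put $V=V_0+P_0-\omega^5\sum_{a,j}U_j(0)$.

Sending the $i$th node of cloud $j$ left changes $nP$ by

$$(x-b_j)(c_{j+1}-c_j)+O\big((x-b_j)^2\big)=\omega^2\rho_{j,i}+\tilde O(\omega^4).$$

This follows from the definition of $b_j$ and the formula for $\partial_xD$. Since $\rho_{j,i}$ is nondecreasing, cloud $j$ changes $P$ by at least $\omega^5\{U_j(\xi_j)-U_j(0)\}+\tilde O(\omega^7)$. Equality holds when its first nodes are the ones sent left.

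Next move the baselines. The nodes attached to core $j$, including the core itself, form a fraction $\omega+\tilde O(\omega^3)$ of all nodes. Their sum of $(\psi'(c_j)-x_i)/n$ is

$$-\omega^3\alpha_jw_{j-1}+\omega^3\alpha_j(w_{j-1}-\xi_{j-1})-\omega^3\alpha_j'\xi_j+\tilde O(\omega^5)=-\omega^3F_j+\tilde O(\omega^5).$$

By Taylor's theorem, shifting their value by $\omega^2y_j$ changes $P$ by

$$\omega^5\big(\tfrac12\kappa_jy_j^2-F_jy_j\big)+\tilde O(\omega^7)(1+|y_j|^3).$$

Shifting the bulk costs at least $v_0^2/4$. Combining these estimates with (A.5),

$$V_0+P(u)\ge V+\tfrac14v_0^2+\omega^5\Gamma+\tilde O(\omega^7)(1+\|y\|^3).\tag{A.8}$$

Equality holds, up to the stated error, if $v_0=0$ and the first nodes of every cloud are the ones sent left.

*The moments.* All values satisfy $|\tanh u_i|\le1/4$, and in this range the first two derivatives of $\tanh^l$ are $O(2^{-l})$. Taylor expansion gives

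$$M_l=\omega^3\sum_a\Big\{\sum_{j=0}^J\xi_j(\theta_j^l-\theta_{j+1}^l)+\sum_{j=1}^Jl\theta_j^{l-1}\kappa_jy_j\Big\}+2^{-l}\tilde O(\omega^4)(1+\|y\|)+O(|v_0|^l).$$

Now substitute $\kappa_jy_j=F_j+O(\sqrt\Gamma)$, together with $\alpha_j=\theta_j-b_{j-1}^\circ+\tilde O(\omega)$ and $\alpha_j'=b_j^\circ-\theta_j+\tilde O(\omega)$. The coefficient of $\xi_j$ becomes $T_j(t^l)$. This includes $j=0$ and $j=J$, because $b_0^\circ=\theta_0$ and $b_J^\circ=\theta_{J+1}$. Thus

$$M_l=\omega^3\sum_{a,j}\xi_jT_j(t^l)+2^{-l}\tilde O\big(\omega^3\sqrt\Gamma+\omega^4\big)+O(|v_0|^l).\tag{A.9}$$

*Feasible fits.* Given $\mathbf z\in H^k$, round each $X_j(z_a)$ to a nearest multiple $\xi_j$ of $1/(n\omega^3)\le\omega^2$. Send the first $n\omega^3\xi_j$ nodes of cloud $j$ left, and take $y_j=F_j/\kappa_j$ and $v_0=0$.

Since $n\omega^3$ is even, $\xi_0=\xi_J=z_a$. Each chain therefore has exactly $Nn\omega^3$ exceptional nodes, and $2u\in\Theta(K,s)$. Moreover $\Gamma=\tilde O(\omega^2)$ and $\langle|u|\rangle=\tilde O(\omega)$. Since $T_j(t)=0$, we also have $M_1=\tilde O(\omega^4)$. Equations (A.6)–(A.9) give

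$$\frac{\mathrm{OPT}-\binom n2\log2}{n^2}\le V+\omega^6\min_{\mathbf z}W(\mathbf z)+\tilde O(\omega^{13/2}).\tag{A.10}$$

#### Step 5. No other fit does better

Let $2u$ minimize (1), with $\|u\|_\infty\le2$ by Lemma 2. Let $E$ be its exceptional set, so $|E|\le s$.

*Locating the baselines.* Since $2u^0$ is feasible, $\mathcal L(u)\le\mathcal L(u^0)+O(1/n)$. The scaled gradient

$$n\,\partial_i\mathcal L(u^0)=\psi'(u_i^0)-x_i$$

is zero on the bulk, $\tilde O(\omega^2)$ on the cores and $O(1)$ on the clouds. Its mean absolute value is thus $\tilde O(\omega^3)$. On $[-2,2]^n$, the second derivative of $\mathcal L$ in a direction $e$ is at least $\langle e^2\rangle/\cosh^24$. Consequently

$$\langle(u-u^0)^2\rangle=\tilde O(\omega^3),\tag{A.11}$$

and in particular $\langle|u|\rangle=\tilde O(\omega)$.

At least half of each core is non-exceptional, so some baseline lies within $\tilde O(\omega)$ of each $c_j$, $1\le j\le J$. Likewise, some baseline $v_0$ satisfies $v_0^2=\tilde O(\omega^3)$. These $K$ values are distinct, so they are all the baselines.

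*Passing to a regular fit.* Construct a regular fit $u'$ with these baselines in two operations. First, move every node whose assignment is forbidden in a regular fit to a permitted baseline. Second, reset the remaining exceptional values to $\hat u(x_i)$.

The cost of node $i$ is $D(x_i,u_i)+\lambda1\{i\in E\}$. At a baseline $v$, the value $D(x_i,v)$ is within one percent of $(x_i-\psi'(v))^2/2$. This gives the following bounds.

| Node | Permitted assignment | Forbidden assignment |
|---|---|---|
| bulk or core | at most $0.01h^2$ | at least $0.45h^2$ |
| interior cloud | at most $0.15h^2$ | at least $0.45h^2$ |
| end cloud | at most $0.55h^2$ | at least $1.9h^2$ |

Each moved node thus saves at least $h^2/4$. Each reset saves at least $c(u_i-u_i')^2$ for an absolute $c>0$, because $\psi''$ is bounded below on $[-2,2]$.

We compare these savings with the change in $Q$. Both $u$ and $u'$ satisfy (A.11). Hence, for both vectors,

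$$|M_l|\le l(\tanh2)^l\,\tilde O(\omega^2)\qquad(l\ge2).$$

On the bulk this uses $|\tanh u_i|^l\le(\tanh2)^{l-2}u_i^2$. On the other nodes it uses the Cauchy–Schwarz inequality. Summing over $l$ gives

$$|Q(u)-Q(u')|\le\tilde O(\omega^2)\langle|u-u'|\rangle.$$

For a moved node, the saving $h^2/4$ exceeds its share of this bound. For a reset node, the net loss is at most $\tilde O(\omega^4)$, and there are at most $s=n\tilde O(\omega^3)$ such nodes. Since $|E|\le s$ and $M_1^2\ge0$, (A.7) yields

$$\mathcal L(u)\ge V_0+P(u)+Q(u)\ge V_0+P(u')+Q(u')-\tilde O(\omega^7).\tag{A.12}$$

*Reading off an assignment.* Step 4 applies to $u'$. By (A.9) and $v_0^2=\tilde O(\omega^3)$, we have $|Q(u')|=\tilde O(\omega^6)(1+\Gamma)$. The error in (A.8) satisfies the same bound, because $\|y\|=\tilde O(1/\omega)$. Also, (A.6) and (A.10) give $\mathcal L(u)\le V+\tilde O(\omega^6)$. Therefore

$$\tfrac14v_0^2+\omega^5\Gamma\le\tilde O(\omega^6)(1+\Gamma).$$

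It follows that $\Gamma=\tilde O(\omega)$, $v_0^2=\tilde O(\omega^6)$ and $\|y\|=\tilde O(1)$.

By (A.4), some $\mathbf z\in H^k$ satisfies $\xi_j=X_j(z_a)+\tilde O(\sqrt\omega)$ in every chain. Equation (A.9) then gives $Q(u')=\omega^6W(\mathbf z)+\tilde O(\omega^{13/2})$. Insert this and (A.8) into (A.12), and use (A.6) and (A.10). We obtain

$$\frac{\mathrm{OPT}-\binom n2\log2}{n^2}=V+\omega^6\min_{\mathbf z}W(\mathbf z)+\tilde O(\omega^{13/2}).\tag{A.13}$$

#### Step 6. Running times

Choose $C_4$ so that the error in (A.13) is at most $0.01\omega^6\tau^2/k$, and so that $\tau^2/k\ge100q^{-0.1}$. By (A.3), there is an explicit number $L$ such that

$$\mathrm{OPT}\le L\ \text{ if the formula is satisfiable},\qquad\mathrm{OPT}\ge L+10\,n^{2-12.1/\nu}\ \text{ otherwise.}$$

The graph and $L$ can be computed in time polynomial in $n$. The coefficients defining $X_j$ solve the linear feasibility problems in Appendix B.3. We solve these with rounded data and with the equations relaxed by $1/n$. This changes $W$ by $\tilde O(1/n)$, which is negligible in (A.13). Every other quantity is given by an explicit formula or a monotone scalar equation, and $O(\log n)$ bits of accuracy suffice.

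Evaluating $\ell_n$ at an $n^{2-12.1/\nu}$-solution therefore decides the formula. Taking $\nu\ge12.1/\gamma$ covers error $n^{2-\gamma}$. Taking $\nu=11$ covers error $n^{0.9}$, and then $s=kNq^5\le\sqrt n$. In both cases,

$$\log n=\Theta(m/k+k\log k),\qquad K=\Theta(k^3).$$

For (i), take $k=\lceil\sqrt{m/\log m}\rceil$. Then $\log n=\Theta(\sqrt{m\log m})$, so time $n^{o(\log n/\log\log n)}$ is $2^{o(m)}$. This contradicts ETH.

For (ii), keep $k$ fixed as $m$ grows. The formula is then decided in time $O_k(2^{\epsilon_km})$, where $\epsilon_k\to0$ as $k\to\infty$. A sufficiently large $k$ contradicts ETH. ∎

### A.2 Proof of Theorem 3.2

Take the solution in Lemma 1. Among its unassigned nodes, one of largest absolute value is always at the top of the degree order with a nonnegative value, or at the bottom with a negative value. So this solution corresponds to an admissible path, with zero given the sign $+$. Conversely, every admissible path gives a vector in $\Theta(K,s)$.

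For steps $i<j$,

$$\log(1+e^{\sigma_ia_i+\sigma_ja_j})=1\{\sigma_i=+\}(a_i+\sigma_ja_j)+\log(1+t_{ij}),$$

where $t_{ij}=e^{-(a_i-a_j)}e^{-(1+\sigma_i\sigma_j)a_j}\in[0,1]$. Replace $\log(1+t_{ij})$ by the Taylor polynomial and sum over pairs. This turns $\ell_n$ into the sum of the costs (3).

The polynomial is

$$\log\frac32+\sum_{l=1}^r\frac{(-1)^{l+1}}l\Big(\frac{2t-1}3\Big)^l.$$

Its error on $[0,1]$ is at most $3^{-r}\le n^{-3}$, and $\sum_l|\mu_l|\le r+1$. The multipliers in (2) are at most one, so each rounded sum has error at most $n^{-4}$. The counts $S^\pm_{j,0}$ are exact and identify $i_j$. Hence the cost of every path is within $O(1/n)$ of $\ell_n$ at the corresponding vector, and a cheapest path gives an $O(1/n)$-solution.

A state has $O(\log n)$ entries, each with polynomially many possible values, and it has polynomially many transitions. The running time is therefore $n^{O(\log n)}$. For the restricted problem, the rounding and sorting in the proof of Lemma 1 preserve the box, and the same argument applies. ∎

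### A.3 Proof of Corollary 3.3

We have $\mathrm{KL}(P_{\beta^*}\|P_\beta)=\mathbb E\ell_n(\beta)-\mathbb E\ell_n(\beta^*)$. On $[-4,4]^n$,

$$|\ell_n(\beta)-\mathbb E\ell_n(\beta)|\le4\sum_i|d_i-\mathbb Ed_i|.$$

The right side has expectation at most $2n^{3/2}$. Theorem 3.2 then gives $\mathbb E\,\mathcal E\le4n^{3/2}+O(1/n)$.

For the lower bound, let $\beta^*$ be the unconstrained maximum likelihood estimate of the graph built in Appendix A.1. It lies in $[-4,4]^n$ by Lemma 2, and its expected degrees are the degrees of that graph. Hence $\mathcal E(\beta)=\ell_n(\beta)-\mathrm{OPT}$, with the right side computed for the constructed graph.

The Hessian of $\ell_n$ has bounded condition number on the box, so projected gradient descent computes $\beta^*$ to accuracy $n^{-3}$ in polynomial time. We can thus sample a graph within total variation distance $O(1/n)$ of $P_{\beta^*}$. Running the estimator on it gives an $n^{2-\gamma}$-solution with probability at least $2/3-o(1)$. By Step 6 and a constant number of repetitions, this decides satisfiability in randomized time $2^{o(m)}$. ∎

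## Appendix B. Proofs of Lemmas

### B.1 Proof of Lemma 1

Start from a $1/n$-solution. List the distinct absolute values of its coordinates, together with zero, in increasing order. Shorten every gap longer than $3\log n$ to that length, keeping zero fixed and keeping all signs. Equal coordinates stay equal, and all magnitudes become at most $3n\log n\le n^2$.

A pair with $z=\beta_i+\beta_j$ contributes

$$\log(1+e^{-|z|})+|z|\,1\big\{A_{ij}\ne1\{z>0\}\big\}$$

to $\ell_n$. The value $|z|$ is a sum of gaps. After the operation, $z$ is either unchanged or has the same sign and a smaller magnitude that is still at least $3\log n$. So each contribution increases by at most $n^{-3}$.

Next round to the grid. This costs at most $1/n$, since $|\partial_i\ell_n|\le n$. Finally, permute the coordinates into the order of the degrees. This preserves feasibility and the second sum in $\ell_n$. By the rearrangement inequality, it does not increase $-\sum_id_i\beta_i$. ∎

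### B.2 Proof of Lemma 2

The set $\Theta(K,s)$ is a finite union of subspaces, each consisting of the vectors constant on the blocks of a partition. Fix such a subspace, and minimize $\ell_n(2u)$ over its intersection with $[-2,2]^n$. The derivative in the value of the block containing $i$ is a positive multiple of

$$\frac1{n-1}\sum_{j\ne i}\tanh(u_i+u_j)-\bar x,$$

where $\bar x$ is the block average of $2d_j/(n-1)-1$. Since the graph is balanced, $|\bar x|\le0.1$.

Suppose $u_i=2$. The derivative is nonpositive and each hyperbolic tangent is nonnegative. So the fraction of other nodes with $u_j>-1$ is at most $0.1/\tanh1<0.132$. At a node with $u_j\le-1$, the displayed expression is then at most $0.15-0.85\tanh2+0.1<0$. Increasing the value of its block would improve the objective, a contradiction.

The case $u_i=-2$ is symmetric. The minimizer is therefore interior, and by convexity it minimizes over the whole subspace. The unconstrained problem corresponds to the partition into singletons. ∎

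### B.3 Proof of Lemma 3

We use two classical inequalities for polynomials $p$ of degree at most $R$.

- *Markov's inequality in $L^1$* (Hille, Szegő and Tamarkin, 1937). On an interval $I$, we have $\int_I|p'|\le CR^2|I|^{-1}\int_I|p|$, with $C$ absolute.
- *Bernstein's growth bound* (see DeVore and Lorentz, 1993, Chapter 4). For complex $\zeta$, we have $|p(\zeta)|\le(2|\zeta|+1)^R\max_{[-1,1]}|p|$.

Let $f=\sum_lf_lt^l$ have degree at most $R$. Put $g=(1-t^2)f''$ and $p=g'=\sum_lp_lt^l$. Norms of $p$ are taken on $I=[\theta_0,\theta_{J+1}]$, whose length is at least $(J-1)h\ge\eta/(8k)$. By (A.2),

$$T_j(f)=\int_{\theta_j}^{\theta_{j+1}}g(t)\,\partial_t\Delta(b_j^\circ,t)\,dt.$$

*Interior boundaries.* For $0<j<J$, the function $B_j(t)=\Delta(b_j^\circ,\theta_j)-\Delta(b_j^\circ,t)$ is nonnegative on $[\theta_j,\theta_{j+1}]$ and vanishes at both ends. Integration by parts gives $T_j(f)=\int pB_j$. The integral of $B_j$ is within ten percent of $h^3/12$, so $\bar w_j=\lambda h/\int B_j$ lies in $[5,7]$. By the mean value theorem,

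$$\bar w_jT_j(f)=\lambda h\,p(t_j)\qquad\text{for some }t_j\in[\theta_j,\theta_{j+1}].$$

*End boundaries.* In $T_0$ the weight $\partial_t\Delta$ is nonnegative with integral $\lambda$. In $T_J$ it is nonpositive with integral $-\lambda$. So, for some $t_0\in[\theta_0,\theta_1]$ and $t_J\in[\theta_J,\theta_{J+1}]$,

$$T_0(f)+T_J(f)=\lambda\{g(t_0)-g(t_J)\}=-\lambda\int_{t_0}^{t_J}p.$$

*Cancellation.* The interior terms form a Riemann sum for this integral, with the opposite sign. Define

$$\delta=h\|p'\|_1+2h\|p\|_\infty,\qquad\|f\|_T=\sum_{j=1}^{J-1}\bar w_j|T_j(f)|,\qquad\Lambda_0=T_0+T_J+\sum_{j=1}^{J-1}\bar w_jT_j.$$

The Riemann sum estimates for $p$ and $|p|$ give

$$|\Lambda_0(f)|\le\lambda\delta,\qquad\|f\|_T\ge\lambda(\|p\|_1-\delta).$$

Markov's inequality and the bound $\|p\|_\infty\le\|p\|_1/|I|+\|p'\|_1$ give $\delta=O(R^2/J)\|p\|_1$. Choose $C_1$ so that $\delta\le\|p\|_1/11$. Then

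$$|\Lambda_0(f)|\le\|f\|_T/10,\qquad h^3\|p\|_\infty\le\lambda\delta\le\|f\|_T/10.\tag{B.1}$$

Apply the Hahn–Banach theorem to the image in $\ell^1$ of the map $f\mapsto(\bar w_jT_j(f))_{0<j<J}$. It shows that every linear functional bounded by $\|f\|_T/10$ has the form

$$\sum_{j=1}^{J-1}e_jT_j,\qquad|e_j|\le\bar w_j/10.\tag{B.2}$$

Applied to $\Lambda_0$, this yields weights $w_j^*\in[0.9\bar w_j,1.1\bar w_j]$ such that

$$T_0+T_J+\sum_{j=1}^{J-1}w_j^*T_j=0\quad\text{on polynomials of degree at most }R.\tag{B.3}$$

*Prescribing odd moments.* Expanding $f''=g/(1-t^2)$ as a power series gives

$$2i(2i+1)f_{2i+1}=\sum_{l=0}^{i-1}\frac{p_{2l}}{2l+1}.$$

Rescale $I$ to $[-1,1]$. The circle $|t|=\eta$ maps into $|\zeta|\le32k$. Bernstein's bound and Cauchy's estimate then give $|p_l|\le\eta^{-l}(65k)^R\|p\|_\infty$. For $z\in H$, it follows that

$$\Big|\tau\sum_{i=1}^kr_{a,i}(z)f_{2i+1}\Big|\le7kN\tau\,\eta^{2-2k}(65k)^R\|p\|_\infty\le h^3\|p\|_\infty.$$

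The last inequality holds once $k^{C_2k}\ge7k(65k)^{4k}(4kJ)^3$. This condition on $C_2$ does not involve $C_3$. By (B.1), the functional on the left has a representation (B.2). Denote its coefficients by $e_j(z)$.

For $0<j<J$, set

$$X_j(0)=0,\qquad X_j(z)=w_j^*z+e_j(z)\quad(z\in H),\qquad X_j(N)=w_j=\lceil X_j(N-\tfrac12)\rceil+1,$$

and interpolate linearly. The last piece has slope in $[2,4]$. Every other piece has slope in $[0.7\bar w_j,1.3\bar w_j]\subset[1,10]$. With $X_0(z)=X_J(z)=z$, equation (B.3) gives

$$\sum_{j=0}^JX_j(z)T_j(f)=\tau\sum_{i=1}^kr_{a,i}(z)f_{2i+1}\qquad(z\in H).$$

Taking $f=t^l$ proves the lemma. ∎
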